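# Minimizing Group Walk Centrality: 0.76 of the Optimal Reduction for Large Groups in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a connected weighted undirected graph with $n$ vertices and $m$ edges, the group walk centrality $H(S)$ is the mean time for a stationary random walk to hit the set $S$. The MinGWC problem asks for $k$ vertices minimizing $H(S)$. A solution is measured by how far it reduces $H$ below the value of the best single vertex. Xia, Xu, Zhang, and Zhang obtain a fraction $1-\frac{k}{k-1}\frac1e-\epsilon$ of the optimal reduction in time $\widetilde O(km\epsilon^{-2})$. For $k\ge16$, we give a randomized algorithm that obtains a fraction $0.761-\epsilon-2/\sqrt k$ in time $\widetilde O(m\epsilon^{-5})$, with no factor of $k$. The proof attaches an overlap parameter to the optimal group. Greedy selection does well when the overlap is small, and sampling the roots of a random spanning forest does well when it is large.

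## 1 Introduction

Hitting times of random walks measure how accessible a part of a network is. When a walker may stop at any of several vertices, as in a search for a replicated resource, the relevant quantity is the hitting time of a set. Its mean over a stationary starting vertex is the group walk centrality $H(S)$ of Xia, Xu, Zhang, and Zhang [1]. They proved that MinGWC, the problem of minimizing $H(S)$ subject to $|S|=k$, is NP-hard on connected weighted undirected graphs.

Let $u^*$ be the best single vertex and $S^*$ an optimal group. Following [1], a group $S$ of $k$ vertices has *approximation factor* $\alpha$ if
$$H(\{u^*\})-H(S)\ \ge\ \alpha\,\big(H(\{u^*\})-H(S^*)\big).\tag{1}$$
All factors in this paper have this meaning. They do not bound the quotient $H(S)/H(S^*)$.

**Motivations.** The main theorem of [1] gives $\alpha=1-\frac{k}{k-1}\frac1e-\epsilon$ in time $\widetilde O(km\epsilon^{-2})$, with the baseline relaxed to $(1+\epsilon)H(\{u^*\})$. This time is nearly linear only for polylogarithmic $k$. The factor comes from supermodularity alone [2], which cannot yield more than $1-1/e$ in polynomial time unless P = NP [3]. An improvement must therefore use the structure of the Laplacian.

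**Contributions.** We improve both the factor and the running time, with the exact baseline of (1). Our guarantees hold with high probability.

- For $k\ge16$, we obtain the factor $0.761-\epsilon-2/\sqrt k$ in time $\widetilde O(m\epsilon^{-5})$ (Theorem 6.2). Thus the factor $0.76$ is attainable in time $\widetilde O(m)$ for all $k$ above an absolute constant.
- We define the overlap $\omega\in[0,1]$ of a group. Up to error terms, greedy selection recovers a fraction $\frac{16\sin^2(3/4)}{9+7\omega}$ of its gain, and forest sampling recovers $\frac{3}{4(1-17\omega/125)}$. One of these always exceeds $0.761$.
- For every $k\ge2$, the greedy part alone has a larger factor than [1] and takes time $\widetilde O(m\epsilon^{-2}\min\{k,\epsilon^{-2}\})$ (Corollary 6.3).

## 2 Preliminaries

This section fixes notation and collects the known tools that we use.

### 2.1 Notations

The graph $\mathcal G=(V,E,w)$ is connected and undirected, with weights scaled to lie in $[1,W]$. Its Laplacian is $L$, its degree vector is $\mathbf d$, its total degree is $d$, and $\boldsymbol\pi=\mathbf d/d$. We put $p=\mathbf d/\sqrt d$. The matrix $L_{-S}$ is $L$ without the rows and columns in $S$. We write $S+v$ for $S\cup\{v\}$, $e_v$ for a standard basis vector, and $x_+$ for $\max\{x,0\}$.

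Time counts arithmetic operations, and $\widetilde O$ hides factors polylogarithmic in $n$, $W$, and $1/\epsilon$. High probability means at least $1-n^{-c}$ for any fixed $c$.

### 2.2 Grounded Laplacian and Group Walk Centrality

For $S\ne\varnothing$, let $G_S$ be $L_{-S}^{-1}$ padded with zeros. It is positive semidefinite and entrywise nonnegative. The same holds for $(L_{-S}+Q)^{-1}$ when $Q$ is nonnegative and diagonal. Define $\Delta(v,S)=H(S)-H(S+v)$.

**Lemma 2.1** ([1]). *We have $H(S)=p^\top G_Sp$, and $\Delta(v,S)$ is nonincreasing in $S$. For $v\notin S$ and $h=G_Se_v/\sqrt{G_S[v,v]}$,*
$$G_{S+v}=G_S-hh^\top,\qquad \Delta(v,S)=(p^\top h)^2.$$

The entries of $G_S$ are at most $n$, since its diagonal entries are effective resistances. Adding $v$ saves at least one step for a walk started at $v$. Hence
$$H(S)\le n^3W,\qquad \Delta(v,S)\ge 1/(n^2W)\quad(v\notin S).\tag{2}$$

For a nonempty base set $R$, the *gain* of $S$ is $g_R(S)=H(R)-H(R\cup S)$. This function is monotone and submodular. Therefore a uniformly random $\ell$-subset $S'$ of $S$ satisfies
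$$\mathbb E\,g_R(S')\ge(\ell/|S|)\,g_R(S).\tag{3}$$

### 2.3 Laplacian Solvers

**Lemma 2.2** ([4, 5]). *Let $A=L_{-S}+Q$, where $Q$ is diagonal with nonzero entries in $[1/\rho,\rho]$ and $\rho\ge2$. A linear system in $A$ can be solved to relative error $\tau$ in the $A$-norm in time $\widetilde O(m\log(\rho/\tau))$. All diagonal entries of $A^{-1}$ can be estimated within a factor $1+\eta$ in time $\widetilde O(m\eta^{-2}\log\rho)$.*

The second statement applies because these entries are effective resistances to a ground vertex. With (2), the lemma estimates all marginal gains at $S$ within a factor $1+\delta$ in time $\widetilde O(m\delta^{-2})$, as in [1]. It also evaluates $H(S)$ to additive error $(\epsilon/nW)^{O(1)}$ in time $\widetilde O(m)$. At polylogarithmic cost, all calls below succeed together with high probability, so we treat their outputs as correct.

### 2.4 Random Spanning Forests

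Fix a base set $R$ and put $M=L_{-R}$. For a positive diagonal matrix $Q=\operatorname{diag}(q)$ on $V\setminus R$, define
$$G^Q=(M+Q)^{-1},\qquad K=Q^{1/2}G^QQ^{1/2}.$$
The eigenvalues of $K$ lie in $(0,1)$. Let $\mathcal D_Q$ give each $S\subseteq V\setminus R$ probability proportional to $\det(M_{-S})\prod_{v\in S}q_v$. This is the law of the roots outside $R$ of a random spanning forest.

**Lemma 2.3** (see [6, 7, 8]). *For $S\sim\mathcal D_Q$, we have $\mathbb E\,G_{R\cup S}=G^Q$ on $V\setminus R$, $\mathbb E|S|=\operatorname{Tr}K$, and $\operatorname{Var}|S|\le\operatorname{Tr}K$. One can sample within total variation distance $\delta$ of $\mathcal D_Q$ in time $O(m\log m\log(m/\delta))$.*

*Proof.* Take logarithms in the expansion $\det(M+Q)=\sum_S\det(M_{-S})\prod_{v\in S}q_v$. Differentiating in the entries of $M$ gives the first identity. Replacing $Q$ by $e^sQ$ and differentiating twice at $s=0$ gives the mean $\operatorname{Tr}K$ and the variance $\operatorname{Tr}(K-K^2)$.

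For sampling, contract $R$ and join each other vertex $v$ to it by a new edge of weight $q_v$. By the matrix-tree theorem, the set of new edges in a weighted random spanning tree has law $\mathcal D_Q$. The algorithm of [8] samples such a tree with the stated time and error. ∎

## 3 Connections between Overlap and Two Selection Rules

In this section, we define the overlap and prove that it affects greedy selection and forest sampling in opposite ways. Fix a base set $R$ and a nonempty group $O\subseteq V\setminus R$, and put $\Gamma=g_R(O)$.

### 3.1 Definition of Overlap

**Lemma 3.1.** *There is a vector $z\ge0$ supported on $O$ with $z^\top G_Rp=z^\top G_Rz=\Gamma$.*

*Proof.* Let $x=G_{R\cup O}\,p\ge0$. Put $z=p-Lx$ outside $R$ and $z=0$ on $R$. Then $z$ vanishes outside $O$, and $z_o=p_o+\sum_uw_{ou}x_u\ge0$ for $o\in O$. Moreover $G_Rz=G_Rp-x$. Multiply this identity by $p^\top$ and by $z^\top$, and use $z^\top x=0$. ∎

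Write $\operatorname{off}(z)=\sum_{u\ne v}z_uz_vG_R[u,v]$. The **overlap** of $O$ is
$$\omega=\operatorname{off}(z)/\Gamma\in[0,1].$$

### 3.2 Connection with Greedy Selection

For $\sigma\ge0$ and real $P$, define
$$U(\sigma,P)=\max_{\gamma,s\in[0,\pi/2]}\big\{2P\sin\gamma+2(s-\gamma)\sigma-s^2\big\}.\tag{4}$$
This function is continuous and nondecreasing in $P$. Since $\sin\gamma\le\gamma$, it satisfies $U(\sigma,P)\le\sigma^2$ whenever $P\le\sigma$.

**Lemma 3.2.** *Let $A\ge1$, $\zeta=\sqrt{A^2-1}$, $0\le y\le\sigma$, and $P\le A\sigma$. Then*
$$U(\sigma,P)-U\big(\sqrt{\sigma^2-y^2},\,P-Ay\big)\le2\zeta y+(y-\zeta)_+^2.$$

*Proof.* The case $\sigma=0$ is trivial, and otherwise we may assume $y<\sigma$ by continuity. For $x\in[0,y]$, put $\sigma_x=\sqrt{\sigma^2-x^2}$ and $P_x=P-Ax$. At $(\sigma_x,P_x)$, the maximizer in (4) is unique. It has $s=\min\{\sigma_x,\pi/2\}$, with $\gamma=0$ if $P_x\le\sigma_x$ and $\cos\gamma=\sigma_x/P_x$ otherwise. By the envelope theorem,
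$$-\frac12\frac{\mathrm d}{\mathrm dx}U(\sigma_x,P_x)=A\sin\gamma+\frac{x}{\sigma_x}(s-\gamma).\tag{5}$$
It suffices to bound (5) by $\max\{\zeta,x\}$ and integrate. If $\gamma=0$, then (5) is at most $x$.

Suppose $\gamma>0$. From $P_x\le A(\sigma-x)$, we get
$$u:=A\cos\gamma\ge\sqrt{(\sigma+x)/(\sigma-x)}\ge1.$$
Since $u^2-1=\zeta^2-A^2\sin^2\gamma$, we have $A\sin\gamma\le\zeta\le A$. Thus
$$\frac{x}{\sigma_x}\le\frac{u^2-1}{2u}\le(\zeta-A\sin\gamma)\,\frac{1+\sin\gamma}{2\cos\gamma}.$$
We also have
$$s-\gamma\le\frac\pi2-\gamma\le2\tan\Big(\frac\pi4-\frac\gamma2\Big)=\frac{2\cos\gamma}{1+\sin\gamma}.$$
Together these show that (5) is at most $\zeta$. ∎

The next bound holds for an arbitrary sequence of vertices. This will allow us to insert vertices in batches.

**Theorem 3.3.** *Let $|R|+\ell\le n$, and let $v_1,\dots,v_\ell$ be any vertices, possibly repeated. Put $T_0=R$, $T_t=T_{t-1}+v_t$, and $\Lambda_t=\max_v\Delta(v,T_{t-1})$.*

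*(a) If $|O|=\ell$, then $\sum_t\Lambda_t\ge\dfrac{16\sin^2(3/4)}{9+7\omega}\,\Gamma$.*

*(b) If $|O|\le k$ and $\ell\le k$, then $\sum_t\Lambda_t\ge\sin^2\big(\sqrt{\ell/k}\big)\,\Gamma$.*

*Proof.* Both claims are invariant under scaling $p$, so assume $\Lambda_\ell=1$. Then $\Lambda_t\ge1$ for all $t$. For any $z'\ge0$ supported on $O$, define
$$\sigma_{o,t}=z'_o\sqrt{G_{T_t}[o,o]},\qquad P_{o,t}=z'_o(G_{T_t}p)_o=\sigma_{o,t}\sqrt{\Delta(o,T_t)},$$
$$\Phi_t=\sum_{o\in O}U(\sigma_{o,t},P_{o,t})-z'^\top G_{T_t}z'.$$
At the end, $P_{o,\ell}\le\sigma_{o,\ell}$. Since $G_{T_\ell}$ is entrywise nonnegative, this gives $\Phi_\ell\le0$.

We claim that $\Phi_{t-1}-\Phi_t\le\Lambda_t-1$. This is clear if $v_t\in T_{t-1}$. Otherwise take $h\ge0$ from Lemma 2.1, and put $y_o=z'_oh_o$, $Y=\sum_oy_o$, and $A=\sqrt{\Lambda_t}$. The insertion lowers $\sigma_o^2$ by $y_o^2$, lowers $P_o$ by $(p^\top h)y_o\le Ay_o$, and lowers the quadratic form by $Y^2$. Lemma 3.2 gives
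$$\Phi_{t-1}-\Phi_t\le2\zeta Y+\sum_o(y_o-\zeta)_+^2-Y^2\le2\zeta Y+(Y-\zeta)^2-Y^2=\Lambda_t-1.$$
Summing over $t$, we obtain
$$\sum_t\Lambda_t-\ell\ \ge\ \sum_{o\in O}\big(U(\sigma_{o,0},P_{o,0})-\sigma_{o,0}^2\big)-\operatorname{off}(z').\tag{6}$$

For (b), let $\vartheta=\sqrt{\ell/k}$. Take $z'=z\sin\vartheta$, and take $\gamma=s=\vartheta$ in (4). The right side of (6) is then at least $\Gamma\sin^2\vartheta-k\vartheta^2$, as required.

For (a), fix $c>0$ and put $\sigma_o=cz_o\sqrt{G_R[o,o]}$ and $P_o=cz_o(G_Rp)_o\ge0$. We choose $z'_o\le cz_o$ so that
$$U(\sigma_{o,0},P_{o,0})-\sigma_{o,0}^2\ \ge\ 2P_o\sin\tfrac34-\tfrac9{16}\sigma_o^2-1.\tag{7}$$

- If $\sigma_o\le2.28$, take $z'_o=cz_o$, $\gamma=\frac34$, and $s=\min\{\sigma_o,\pi/2\}$. The left side of (7) is at least $2P_o\sin\frac34-\frac32\sigma_o-(\sigma_o-s)^2$. Since $\sigma_o/4<\pi/2-1$, we have $(\sigma_o-s)^2\le(\frac34\sigma_o-1)^2$, which gives (7).
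- If $\sigma_o>2.28$, take $z'_o=\frac34cz_o$, $\gamma=1.141$, and $s=\pi/2$. Now $\sigma_{o,0}=\frac34\sigma_o>1.71$. Then (7) follows from $\frac34\sin1.141>0.6817>\sin\frac34$ and $1.71(\pi-2.282)>1.469>\pi^2/4-1$.

Since $0\le z'\le cz$, we have $\operatorname{off}(z')\le c^2\omega\Gamma$. By (6) and (7),
$$\sum_t\Lambda_t\ge\Big(2c\sin\tfrac34-c^2\big(\tfrac9{16}(1-\omega)+\omega\big)\Big)\Gamma.$$
Maximizing over $c$ proves (a). ∎

### 3.3 Connection with Forest Sampling

In this subsection, vectors and matrices are restricted to $V\setminus R$. For a positive diagonal $Q$, define
$$\phi=G^Qp,\qquad Z=G^QQ,\qquad \psi=\big(I+Z-\tfrac23Z^2\big)\phi,\qquad c_v=\frac{\psi_v^2}{G^Q[v,v]}.\tag{8}$$
We call $c_v$ the *score* of $v$. Put
$$\bar g(Q)=\mathbb E_{S\sim\mathcal D_Q}\,g_R(S),\qquad \operatorname{reg}(Q)=\sum_{o\in O}c_o-\sum_vK[v,v]\,c_v.$$

**Theorem 3.4.** *With $\kappa=17/125$, every positive diagonal $Q$ satisfies*
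$$\bar g(Q)\ge\frac{3\,\Gamma}{4(1-\kappa\omega)}-\frac34\operatorname{reg}(Q).$$

*Proof.* Put $\widehat G=Q^{1/2}M^{-1}Q^{1/2}=K(I-K)^{-1}$, $\xi=Q^{1/2}\phi$, and $\hat z=Q^{-1/2}z$. The identity $M^{-1}-G^Q=M^{-1}QG^Q$ and Lemma 2.3 give
$$Q^{1/2}M^{-1}p=(I-K)^{-1}\xi,\qquad \bar g(Q)=\xi^\top(I-K)^{-1}\xi.\tag{9}$$

We split $\widehat G$ into a positive definite part and a part that retains a fixed fraction of every entry. The matrix
$$F=(I+\widehat G^{-1}/5)^{-1}=5Q^{1/2}(M+5Q)^{-1}Q^{1/2}$$
is entrywise nonnegative and satisfies $\widehat G(I-F)=F/5$. Define
$$X=\tfrac{108}{125}\widehat GF^3,\qquad N=\widehat G-X=\kappa\widehat G+\tfrac{108}{625}(F+F^2+F^3).$$
Then $N\ge\kappa\widehat G$ entrywise. On an eigenvector of $K$ with eigenvalue $\mu$, the matrix $X$ acts by
$$\frac{108\mu^4}{(1-\mu)(1+4\mu)^3}\le\frac{\mu^2}{1-\mu}.$$
The inequality is the arithmetic-geometric mean inequality for $1,2\mu,2\mu$. Thus $0\prec X\preceq\widehat G-K$, and $N\succeq K$. Bounding the diagonal of $N$ by that of $K$, and its other entries by those of $\kappa\widehat G$, gives
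$$\Gamma=\hat z^\top\widehat G\hat z\ \ge\ \hat z^\top X\hat z+\sum_{o\in O}z_o^2G^Q[o,o]+\kappa\omega\Gamma.\tag{10}$$

Let $a=Q^{1/2}(M^{-1}p-\psi)$, so that $\Gamma=\hat z^\top a+z^\top\psi$. By Cauchy–Schwarz and (10),
$$\Gamma^2\le(1-\kappa\omega)\,\Gamma\,\Big(a^\top X^{-1}a+\sum_{o\in O}c_o\Big).$$
Since $\sum_vK[v,v]c_v=\|Q^{1/2}\psi\|^2$, this becomes
$$\frac{\Gamma}{1-\kappa\omega}\le a^\top X^{-1}a+\|Q^{1/2}\psi\|^2+\operatorname{reg}(Q).\tag{11}$$

By (8) and (9),
$$Q^{1/2}\psi=(I+K-\tfrac23K^2)\xi,\qquad a=\tfrac13K^2(5I-2K)(I-K)^{-1}\xi.$$
The first two terms on the right of (11) therefore sum to $\xi^\top f(K)(I-K)^{-1}\xi$, where
$$f(\mu)=\frac{(5-2\mu)^2(1+4\mu)^3}{972}+(1-\mu)\Big(1+\mu-\frac23\mu^2\Big)^2.$$
Expanding shows that, for $\mu\in[0,1]$,
$$\frac43-f(\mu)=\frac{(1-2\mu)^2(299-56\mu-116\mu^2+44\mu^3)}{972}\ge0.$$
By (9), those two terms sum to at most $\frac43\bar g(Q)$. ∎

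The two bounds cover each other's worst cases. Using the first for $\omega\le0.109$ and the second for $\omega\ge0.109$, we get
$$\max\Big\{\frac{16\sin^2(3/4)}{9+7\omega},\ \frac{3}{4(1-\kappa\omega)}\Big\}\ge\min\Big\{\frac{7.434}{9.763},\ \frac{0.75}{0.9852}\Big\}>0.761.\tag{12}$$

## 4 Fast Greedy Selection in Batches

One estimate of all marginal gains costs $\widetilde O(m\delta^{-2})$. To remove the factor $k$, we insert many vertices between consecutive estimates. We use the adaptive sequencing technique [9, 10], and include a proof that allows for inexact estimates.

**Algorithm 1:** BatchGreedy$(T,b,\delta)$

Start with $C=\varnothing$, and repeat the following round while $b>0$.

1. For all $v$, compute $\tilde\Delta(v)$ with $\Delta(v,T)\le\tilde\Delta(v)\le(1+\delta)\Delta(v,T)$.
2. Delete from $C$ each $v$ with $\tilde\Delta(v)<(1-2\delta)\tau$. If $C$ is empty, begin a new *phase*: set $\tau=\max_v\tilde\Delta(v)$ and $C=\{v:\tilde\Delta(v)\ge(1-2\delta)\tau\}$.
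3. Draw $v_1,\dots,v_b$ independently and uniformly from $C$. Call $j$ *accepted* if an estimate of $g_T(\{v_1,\dots,v_j\})$, with error at most $\delta\tau$, is at least $(1-6\delta)j\tau$.
4. By binary search, find an accepted $j$ such that $j=b$ or $j+1$ is rejected. Add $v_1,\dots,v_j$ to $T$, and decrease $b$ by $j$.

Return $T$.

**Lemma 4.1.** *Let $T\ne\varnothing$, $|T|+b\le n$, and $\delta\le1/50$. With high probability, Algorithm 1 takes time $\widetilde O(m\delta^{-2}\min\{b,\delta^{-2}\})$. It lowers $H$ by at least $(1-7\delta)\sum_{t=1}^b\Lambda_t$, where $\Lambda_t$ is defined from its sequence of insertions as in Theorem 3.3.*

*Proof.* Throughout a phase, all marginal gains are at most $\tau$. An accepted prefix of length $j$ gains at least $(1-7\delta)j\tau$. This proves the bound on the gain.

Call a vertex *live* if its current marginal gain is at least $(1-3\delta)\tau$, and *dead* otherwise. After Step 2, every member of $C$ is live. Hence $j=1$ is accepted, the binary search is well defined, and there are at most $b$ rounds.

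Between phases, $\tau$ is multiplied by at most $(1+\delta)(1-2\delta)\le1-\delta$. By (2), there are $O(\delta^{-1}\log(nW))$ phases.

Consider one round, and imagine inserting the draws one at a time. Let $i^*$ be the first index after which more than $\delta|C|$ members of $C$ are dead, or $b$ if there is none. Let $X_j$ count the draws among the first $\min\{j,i^*\}$ that are dead when drawn. Then $2^{X_j}(1+\delta)^{-j}$ is a nonnegative supermartingale starting at $1$. If $X_j>2\delta j$, its value is at least $(2/\sqrt e)^{X_j}>6/5$.

By the maximal inequality, with probability at least $1/6$ we have $X_j\le2\delta j$ for all $j$. In that event, each prefix of length $j\le i^*$ gains at least $(1-5\delta)j\tau$ and is accepted. The search then returns $j\ge i^*$. So either the algorithm ends, or the next Step 2 deletes more than $\delta|C|$ vertices.

A phase contains $O(\delta^{-1}\log n)$ such rounds. A Chernoff bound now limits the total to $\widetilde O(\delta^{-2})$ rounds, each of cost $\widetilde O(m\delta^{-2})$. ∎

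## 5 Fast Selection by Forest Sampling

To apply Theorem 3.4, we need $Q$ with expected sample size at most about $\ell$ and with small $\operatorname{reg}(Q)$, although $O$ is unknown. We find it by multiplicative weights [11]. This requires bounded scores. Put $\Lambda=\max_v\Delta(v,R)$.

**Lemma 5.1.** *For every positive diagonal $Q$ and every $v\notin R$, we have $c_v\le18\Lambda$.*

*Proof.* Since $Z$ and $\phi$ are nonnegative, entrywise
$$|\psi|\le3\sum_{j\ge0}2^{-j}Z^j\phi=3G^{Q/2}p.$$
By Lemma 2.1, $(G_{R\cup S}\,p)_v\le\sqrt{\Lambda\,G_{R\cup S}[v,v]}$ for every $S$. Average over $S\sim\mathcal D_{Q/2}$ and apply Jensen's inequality. This gives $(G^{Q/2}p)_v^2\le\Lambda G^{Q/2}[v,v]\le2\Lambda G^Q[v,v]$. ∎

**Algorithm 2:** ForestSelect$(R,\ell,\delta)$

Set $\eta=\delta/2000$ and $Q=n^{-2}I$. Compute $B\in[18\Lambda,36\Lambda]$. Repeat the following round $J=\lceil\eta^{-2}\ln(6n^3W)\rceil$ times.

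1. Compute $\nu$ with $\operatorname{Tr}K\le\nu\le(1+\eta)\operatorname{Tr}K$. If $\nu>(1+4\eta)\ell$, replace $Q$ by $(1-\eta)Q$ and end the round.
2. Draw $\Theta(\delta^{-1}\log n)$ independent sets, each within total variation distance $\delta$ of $\mathcal D_Q$. Replace any set larger than $\ell$ by a uniformly random $\ell$-subset. Record the resulting sets.
3. For all $v\notin R$, compute $\theta_v\in[0,1]$ with $|\theta_v-c_v/B|\le\eta$. Then multiply each $q_v$ by $1+\eta\theta_v$.

Return all recorded sets.

**Lemma 5.2.** *Let $\delta\le1/50$. Let $O$ maximize $g_R$ among the $\ell$-subsets of $V\setminus R$, with gain $\Gamma$ and overlap $\omega$. With high probability, Algorithm 2 takes time $\widetilde O(m\delta^{-5})$ and records a set $S'$ with*
$$g_R(S')\ge\Big(\frac{3}{4(1-\kappa\omega)}-3\delta-\sqrt{2/\ell}\Big)\Gamma-135\,\eta\Lambda\ell.$$

*Proof.* Consider the potential
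$$\Psi(Q)=\ln\det(I+M^{-1}Q)-\sum_{o\in O}\ln q_o.$$
Initially $\Psi\le1+2\ell\ln n$, because $\operatorname{Tr}M^{-1}\le n^2$. Expand the determinant in principal minors and keep only the term indexed by $O$. Since $M\preceq2nWI$, this shows that $\Psi\ge-\ell\ln(2nW)$ always. Hence $\Psi$ cannot fall by $\eta^2\ell$ in each of the $J$ rounds.

By concavity of $\ln\det$, an update from $q$ to $q'$ changes the first term of $\Psi$ by at most $\sum_vK[v,v](q'_v/q_v-1)$. A round that ends in Step 1 has $\operatorname{Tr}K\ge(1+2\eta)\ell$. It therefore changes $\Psi$ by at most
$$-\eta\operatorname{Tr}K+(\eta+\eta^2)\ell\le-\eta^2\ell.$$
Any other round has $\operatorname{Tr}K\le(1+4\eta)\ell\le2\ell$. It changes $\Psi$ by at most
$$\eta\sum_vK[v,v]\theta_v-\sum_{o\in O}(\eta\theta_o-\eta^2)\le-\frac\eta B\operatorname{reg}(Q)+4\eta^2\ell.$$
Consequently, some round reaches Step 2 with $\operatorname{reg}(Q)\le5\eta B\ell$. In that round, Theorem 3.4 gives
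$$\bar g(Q)\ge\frac{3\,\Gamma}{4(1-\kappa\omega)}-135\,\eta\Lambda\ell.$$

It remains to account for trimming and sampling. If $|S|>\ell$, then (3) implies $g_R(S)\le\Gamma|S|/\ell$. By (3) again, trimming $S$ loses at most $\Gamma(|S|-\ell)/\ell$ in expectation. Lemma 2.3 gives
$$\mathbb E(|S|-\ell)_+\le4\eta\ell+\sqrt{2\ell}.$$
Recorded gains lie in $[0,\Gamma]$, so inexact sampling costs at most $\delta\Gamma$ in expectation. For the same reason, a recorded gain is at least its mean minus $\delta\Gamma$ with probability at least $\delta/2$. Some repetition achieves this with high probability, and $4\eta+2\delta\le3\delta$.

For the running time, note that $|\ln q_v|\le2\ln n+2\eta J=\widetilde O(\eta^{-1})$ throughout. A round needs the diagonal of $G^Q$ within a factor $1+\eta/2$. It also needs three solves for $\psi$, to $\widetilde O(\eta^{-1})$ digits. By Lemmas 2.2 and 2.3, a round costs $\widetilde O(m\eta^{-3})$, and there are $\widetilde O(\eta^{-2})$ rounds. ∎

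## 6 Nearly Linear Algorithm for the MinGWC Problem

We now combine the two selection rules. Put $\Gamma^*=H(\{u^*\})-H(S^*)$. For $k\ge2$, (2) gives $\Gamma^*\ge1/(n^2W)$.

### 6.1 Approximation of the Best Single Vertex

To keep the exact baseline in (1), the error in the first vertex must be small relative to $\Gamma^*$.

**Lemma 6.1.** *For $k\ge2$ and $\delta\le1/16$, one can find, with high probability and in time $\widetilde O(m\delta^{-2})$, a vertex $r$ with $H(\{r\})-H(\{u^*\})\le17\delta\Gamma^*$.*

*Proof.* Given any $r$, put $x_v=(G_{\{r\}}\mathbf d)_v$ and $\rho_v=d\,G_{\{r\}}[v,v]$. By [1], $H(\{v\})=d(e_v-\boldsymbol\pi)^\top L^\dagger(e_v-\boldsymbol\pi)$. The quadratic forms of $L^\dagger$ and $G_{\{r\}}$ agree on vectors with zero sum. Hence, for $v\ne r$,
$$H(\{r\})-H(\{v\})=2x_v-\rho_v,\qquad\Delta(v,\{r\})=x_v^2/\rho_v.$$
Compute $\tilde x_v\in[(1-\delta)x_v,x_v]$ and $\tilde\rho_v\in[\rho_v,(1+\delta)\rho_v]$. Replace $r$ by a maximizer of $2\tilde x_v-\tilde\rho_v$ over all $v$, including $r$.

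Let $\mathcal E=H(\{r\})-H(\{u^*\})$, and let $\mathcal E'$ be its new value. If $r=u^*$, then $\mathcal E'=0$. Otherwise $\rho_{u^*}\le2x_{u^*}$, and therefore $x_{u^*}\le2\Delta(u^*,\{r\})$. It follows that
$$\mathcal E'\le\delta(2x_{u^*}+\rho_{u^*})\le8\delta\,\Delta(u^*,\{r\})\le8\delta(\mathcal E+\Gamma^*).$$
The last step uses $H(\{r,u^*\})\ge H(S^*)$. After $i$ repetitions, the error is at most $2^{-i}n^3W+16\delta\Gamma^*$. Take $i=\lceil\log_2(n^5W^2/\delta)\rceil$. ∎

### 6.2 Algorithm and Approximation Guarantee

A short greedy prefix first makes all marginal gains small, as Lemma 5.2 requires. We then complete this prefix in both ways.

**Algorithm 3:** FastMinGWC$(\mathcal G,k,\epsilon)$

1. Set $\delta=\epsilon/50$, $b=\lceil\delta k\rceil$, and $\ell=k-1-b$. Find $r$ by Lemma 6.1.
2. Set $R=$ BatchGreedy$(\{r\},b,\delta)$.
3. Form the candidate BatchGreedy$(R,\ell,\delta)$, and the candidates $R\cup S'$ for all $S'$ returned by ForestSelect$(R,\ell,\delta)$.
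4. Evaluate $H$ on each candidate with error at most $\delta/(2n^2W)$. Return the best, padded to $k$ vertices.

**Theorem 6.2.** *Let $\mathcal G$ be a connected weighted undirected graph, let $16\le k\le n$, and let $\epsilon\in(0,1)$. With high probability, Algorithm 3 runs in time $\widetilde O(m\epsilon^{-5})$ and returns a set $S$ of $k$ vertices with*
$$H(\{u^*\})-H(S)\ \ge\ \Big(0.761-\epsilon-\frac2{\sqrt k}\Big)\big(H(\{u^*\})-H(S^*)\big).$$

*Proof.* The running time follows from Lemmas 4.1, 5.2, and 6.1, since there are $\widetilde O(\epsilon^{-3})$ candidates.

Put $D=H(\{r\})-H(R)$. Marginal gains never increase, so Lemma 4.1 gives $D\ge(1-7\delta)b\Lambda$. Hence $\Lambda\ell\le2D/\delta$, and
$$135\,\eta\Lambda\ell\le0.135\,D.$$
Let $O$, $\Gamma$, and $\omega$ be as in Lemma 5.2. Applying (3) to $S^*$ gives
$$\Gamma\ge\frac\ell k\big(H(R)-H(S^*)\big).$$

We have $\ell/k\ge1-\delta-2/k\ge0.855$. Thus $\beta=0.761-7\delta-\sqrt{2/\ell}$ is positive. Bound the greedy candidate by Lemma 4.1 and Theorem 3.3(a), and the forest candidates by Lemma 5.2. By (12), some candidate $S_0$ satisfies
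$$H(\{r\})-H(S_0)\ge0.865\,D+\beta\Gamma\ge\frac{\beta\ell}k\big(H(\{r\})-H(S^*)\big)\ge\frac{\beta\ell}k\,\Gamma^*.$$
Changing the baseline from $r$ to $u^*$ costs at most $17\delta\Gamma^*$, and Step 4 costs at most $\delta\Gamma^*$. The approximation factor is therefore at least
$$\frac{\beta\ell}k-18\delta\ \ge\ 0.761-26\delta-\sqrt{2/\ell}-\frac{1.522}{k}.$$
Finally, $\sqrt{2/\ell}\le1.53/\sqrt k$, and $1.522/k\le0.39/\sqrt k$ for $k\ge16$. ∎

With $\epsilon=1/2000$, the factor is at least $0.76$ for $k\ge1.6\times10^7$. For small $k$, the following bound is stronger than Theorem 6.2.

**Corollary 6.3.** *On the same graphs, for every $2\le k\le n$, the factor $\sin^2\sqrt{1-1/k}-\epsilon$ is attainable with high probability in time $\widetilde O(m\epsilon^{-2}\min\{k,\epsilon^{-2}\})$.*

*Proof.* Find $r$ and run BatchGreedy$(\{r\},k-1,\delta)$ with $\delta=\epsilon/50$. Apply Theorem 3.3(b) with $R=\{r\}$ and $O=S^*\setminus\{r\}$. Lemmas 4.1 and 6.1 reduce the factor by at most $24\delta$. ∎

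This exceeds the factor of [1] for every $k\ge2$, because
$$\cos^2\sqrt{1-1/k}<e^{-(1-1/k)}<\frac{k}{k-1}\frac1e.$$

## 7 Related Work

The closest earlier work is [1], which supplies the problem, its supermodularity, and the fast estimation of marginal gains. Li et al. [12] had combined greedy selection with Laplacian solvers for current-flow group closeness. Guarantees of the $1-1/e$ type are also known for absorbing random-walk centrality [13] and for the survey criterion on Gaussian random fields [14]. Hunt [15] studies improvements over greedy selection that depend on the instance.

Avena and Gaudillière [6] studied forest roots as targets of random walks. Expectation identities like that of Lemma 2.3 are used in column subset selection [7], and Fornace and Lindsey [16] compare greedy selection with determinantal sampling for Laplacian reduction. Rounding through a reweighted spanning tree distribution appears in Asadpour et al. [17]. Algorithm 1 closely follows the threshold procedure of Chen, Dey, and Kuhnle [10], which builds on [9]. The potential argument in Lemma 5.2 is a standard multiplicative weights analysis.

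## 8 Conclusion

For MinGWC on connected weighted undirected graphs, a fraction $0.761-\epsilon-2/\sqrt k$ of the optimal reduction is attainable for $k\ge16$ in randomized time $\widetilde O(m\epsilon^{-5})$. The improvement comes from one parameter that weakens the greedy bound and strengthens the sampling bound. We do not claim that $0.761$ is optimal, even for this algorithm. The constants in Algorithm 2 are large, and we have not tested it experimentally.
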